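# An elementary proof, with a correction, of the Takasu–Yano–Komaki theorem on scoring rules for spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Takasu et al. (2018) that a strictly concave generator yields a strictly proper, two-local and homogeneous scoring rule on a sphere. The proof differentiates one change of variables under a plane rotation and uses no divergence theorem. We keep the original assumptions, with the convention that the generator and its derivatives are measurable and locally bounded. For general generators the published formula needs one more term, without which it can be improper. This term vanishes for radial generators.

*Keywords:* Directional statistics; Proper scoring rule; Rotation invariance

## 1. Introduction

Consider a model $\mathcal P$ of densities with respect to the uniform measure $\mu$ on the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, $p\ge1$. In many directional models the densities are explicit only up to normalization, so one wants a loss function from which the normalizing constant cancels.

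A scoring rule assigns a loss $S(z,g)$ to a density $g\in\mathcal P$ when $z$ is observed. Write $\mathrm E_f[h]=\int hf\,\mathrm d\mu$. The rule is *proper* if $\mathrm E_f[S(\cdot,g)]\ge \mathrm E_f[S(\cdot,f)]$ for all $f,g\in\mathcal P$, and *strictly proper* if, in addition, equality forces $g=f$.

Proper rules that are free of the normalizing constant go back to Hyvärinen (2005). They were studied systematically by Ehm and Gneiting (2012) and Parry et al. (2012), and Mardia et al. (2016) treated Hyvärinen's rule on compact manifolds. Takasu et al. (2018) attached an explicit rule $S_\Phi$ on $\mathbb S^p$ to each suitably differentiable, strictly concave generator $\Phi$. Their Theorem 1 states that $S_\Phi$ is strictly proper, two-local and homogeneous, and that it is orthogonally invariant when $\Phi$ is radial.

In this paper, we prove that theorem from the rotation invariance of $\mu$ and elementary calculus. Its statement needs two qualifications. First, we make explicit a boundedness convention that ensures finite expected scores. Second, the propriety claim is false as printed for some generators, because the formula for $S_\Phi$ lacks a term. With that term restored, we prove all the conclusions with no further restriction on $\Phi$. This also proves them for the printed formula whenever the term vanishes, as it does for radial generators. Section 4 shows that these are the only smooth generators for which the printed theorem holds on every model.

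The closest earlier arguments are the following. Parry et al. (2012, Section 9) and Ehm (2011, Theorem 2.2) combine Euclidean integration by parts with the tangent inequality for a concave function. Our last step is that same inequality. The shortest treatment we know that covers the sphere is Nagai and Yano (2026, Theorem 1). They start from a linear operator with a given adjoint, and note that the Riemannian gradient recovers the construction of Takasu et al. To reach the explicit rule by that route, one must still supply:

1. the divergence theorem on a Riemannian manifold, to identify the adjoint;
2. the tangential projection of a vector field, and the conversion of its Riemannian divergence into Euclidean derivatives;
3. a chain rule for that field, although the gradient of the generator is only assumed to be differentiable in each argument separately.

Our simplification is to replace all three by the substitution (6) below. Its ingredients are classical. Dai and Xu (2013, Section 1.8) obtain spherical integration by parts from derivatives along plane rotations, and moving a shift from one argument to another is the usual device of summation by parts. For smooth fields, the resulting identity (7) is a form of the spherical Stein identity; see Domingo-Enrich et al. (2021, Lemma 5). The proof invokes none of these results. From Takasu et al. we have worked only with the definitions and the statement.

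## 2. Preparation

We recall the terminology of Takasu et al. (2018). For a function $g$ on $\mathbb S^p$, put $\widetilde g(x)=g(x/\|x\|)$ for $x\ne0$. The symbols $\nabla$ and $\nabla^2$ denote the Euclidean gradient and Hessian.

**Definition 1** (*Two-locality*). A rule is two-local if $S(z,g)=s(z,g(z),\nabla\widetilde g(z),\nabla^2\widetilde g(z))$ for some function $s$.

**Definition 2** (*Homogeneity*). Such a rule is homogeneous if $s$ is unchanged when its last three arguments are multiplied by a common positive constant.

**Definition 3** (*Orthogonal invariance*). A model is orthogonally invariant if it is closed under $g\mapsto g\circ V^\top$ for every orthogonal matrix $V$. A rule on such a model is orthogonally invariant if $S(Vz,g\circ V^\top)=S(z,g)$ for all $z$, $g$ and $V$.

## 3. The scoring rules and the proof

Let $\Phi:\mathbb S^p\times\mathbb R^{p+1}\to\mathbb R$ and $\widetilde\Phi(x,w)=\Phi(x/\|x\|,w)$. We write $\nabla_2$ for the gradient in $w$. The assumptions are those of Takasu et al.

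**Assumption 1.** Every density in $\mathcal P$ is positive and of class $C^2$.

**Assumption 2.** Every $\Phi(z,\cdot)$ is strictly concave and of class $C^2$, and every $\nabla_2\widetilde\Phi(\cdot,w)$ is differentiable on $\mathbb R^{p+1}\setminus\{0\}$.

**Convention.** The function $\Phi$ and the derivatives in Assumption 2 are Borel measurable and bounded on bounded subsets of $\mathbb S^p\times\mathbb R^{p+1}$.

The convention holds whenever these functions are continuous, and Remark 1 weakens it. Some condition of this kind is implicit in the original statement. Indeed, adding a nonnegative, nonintegrable function of $z$ to $\Phi$ preserves Assumption 2 but makes every expected score infinite.

For $z\in\mathbb S^p$ and $g\in\mathcal P$, put

$$
v=\nabla\log\widetilde g(z),\qquad M=\nabla^2\log\widetilde g(z),\qquad X=\nabla_2\Phi(z,v),\qquad H=\nabla_2^2\Phi(z,v).
$$

Let $B$ be the Jacobian matrix of $\nabla_2\widetilde\Phi$ in its first argument, evaluated at $(z,v)$. Formula (1) of Takasu et al. and its corrected version are

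$$
S_\Phi(z,g)=\Phi(z,v)-v^\top X-\operatorname{tr}B-\operatorname{tr}(HM)+p\,z^\top X, \tag{1}
$$

$$
S^*_\Phi(z,g)=S_\Phi(z,g)-z^\top Hv. \tag{2}
$$

The extensions are constant along rays, and $\nabla\log\widetilde g(\lambda z)=v/\lambda$ for $\lambda>0$. Differentiating along the ray through $z$ gives

$$
z^\top v=0,\qquad Bz=0,\qquad Mz=-v. \tag{3}
$$

In particular, $S_\Phi=S_\Phi^*$ whenever

$$
z^\top\nabla_2^2\Phi(z,w)\,w=0\qquad\text{for all } z\in\mathbb S^p \text{ and } w\perp z. \tag{4}
$$

**Theorem 1.** *Under Assumptions 1 and 2 and the Convention, $S^*_\Phi$ is strictly proper, two-local and homogeneous. The rule $S_\Phi$ is two-local and homogeneous, and it is strictly proper if (4) holds. If $\Phi(z,w)=r(\|w\|^2)$ with $r\in C^2[0,\infty)$, then (4) holds, and $S_\Phi=S^*_\Phi$ is orthogonally invariant whenever $\mathcal P$ is.*

**Proof.** First, we compute the expected score. Fix $f,g\in\mathcal P$, write $u=\nabla\log\widetilde f(z)$, and set

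$$
K(x,y)=\widetilde f(y)\,\nabla_2\widetilde\Phi\bigl(x,\nabla\log\widetilde g(y)\bigr).
$$

At $x=y=z$, the value of $K$ is $fX$, and its two partial Jacobian matrices add up to

$$
J=f\,(B+HM+Xu^\top). \tag{5}
$$

For $i\ne j$, let $R_t$ be the rotation through the angle $t$ in the $(i,j)$ coordinate plane, oriented so that $R_tz$ has velocity $z^je_i-z^ie_j$ at $t=0$. Since rotations preserve $\mu$,

$$
\int z^jK^i(R_tz,z)\,\mathrm d\mu(z)=\int (R_{-t}z)^jK^i(z,R_{-t}z)\,\mathrm d\mu(z). \tag{6}
$$

Both integrands have bounded $t$-derivatives, so we may differentiate under the integrals at $t=0$. This gives

$$
\int\bigl\{(z^j)^2J_{ii}-z^iz^jJ_{ij}\bigr\}\,\mathrm d\mu=\mathrm E_f[z^iX^i].
$$

Sum over all ordered pairs $i\ne j$. The expression in braces vanishes when $i=j$, and each $i$ has $p$ partners $j$. Therefore

$$
\int\bigl(\operatorname{tr}J-z^\top Jz\bigr)\,\mathrm d\mu=p\,\mathrm E_f[z^\top X]. \tag{7}
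$$

By (3), (5) and $u^\top z=0$, the integrand on the left is

$$
f\,\bigl\{\operatorname{tr}B+\operatorname{tr}(HM)+z^\top Hv+u^\top X\bigr\}.
$$

In view of (1) and (2), identity (7) thus says that

$$
\mathrm E_f[S^*_\Phi(\cdot,g)]=\mathrm E_f\bigl[\Phi(z,v)+(u-v)^\top\nabla_2\Phi(z,v)\bigr]. \tag{8}
$$

Second, we deduce strict propriety. By strict concavity, the bracket on the right of (8) is at least $\Phi(z,u)$, with equality exactly when $v=u$. Hence $g=f$ minimizes (8), and any minimizer has $v=u$ almost everywhere, so everywhere by continuity. Then $\log(g/f)$ is constant on the connected sphere. Both densities integrate to one, so $g=f$.

Third, both rules depend on $g$ only through $v=\nabla\widetilde g/g$ and $M=\nabla^2\widetilde g/g-vv^\top$. They are therefore two-local and homogeneous.

Finally, let $\Phi(z,w)=r(\|w\|^2)$. Then $B=0$, $\nabla_2\Phi=2r'w$ and $\nabla_2^2\Phi=2r'I+4r''ww^\top$. Thus (4) holds, and

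$$
S_\Phi(z,g)=r-2r'\,(\|v\|^2+\operatorname{tr}M)-4r''\,v^\top Mv,
$$

with $r,r',r''$ evaluated at $\|v\|^2$. Replacing $(z,g)$ by $(Vz,g\circ V^\top)$ replaces $(v,M)$ by $(Vv,VMV^\top)$, which leaves this expression unchanged. ∎

**Remark 1.** The bounds in the Convention may be $\mu$-integrable functions $m(z)$ instead of constants. An everywhere differentiable function of one variable with integrable derivative is the integral of that derivative (Rudin, 1987, Theorem 7.21). The difference quotients in (6) are therefore bounded by constant multiples of $t^{-1}\int_0^t m(R_sz)\,\mathrm ds$ on the left and $m(z)$ on the right. These families are uniformly integrable, so differentiation under the integrals remains valid.

## 4. Relationship to the published formula

This section explains why the correction (2) cannot be avoided. It is not used in the proof of Theorem 1.

The third term of the published formula is printed as $\operatorname{tr}[\nabla\{\nabla_2\widetilde\Phi(z,\nabla\log\widetilde g(z))\}^\top]$. We have read the outer $\nabla$ as acting on the first argument, which gives $\operatorname{tr}B$. With $\Phi=-\|w\|^2/2$, formula (1) is then the Hyvärinen rule $\|v\|^2/2+\operatorname{tr}M$ of Mardia et al. (2016), as intended. A total derivative would count $\operatorname{tr}(HM)$ twice. For the same $\Phi$, the expected score would become $\mathrm E_f[\|v\|^2/2-2u^\top v]$, which is minimized at $g\propto f^2$. So that reading does not repair the formula.

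**Example 1** (*The rule (1) can be improper*). Fix $a\in\mathbb R^{p+1}$ with $0<\|a\|<1/2$, and let

$$
\Phi(z,w)=-\tfrac12\|w\|^2-(z^\top w)(a^\top w).
$$

This generator is smooth, and $H=-I-za^\top-az^\top$ is negative definite. In the von Mises–Fisher model, take $f$ uniform and $g\propto\exp(a^\top z)$. Then

$$
u=0,\qquad v=a-(a^\top z)z,\qquad X=-v-(a^\top v)z,\qquad z^\top Hv=-a^\top v=-\|v\|^2.
$$

Identity (8) gives $\mathrm E_f[S_\Phi^*(\cdot,g)]=\frac12\mathrm E_f[\|v\|^2]$. By (2),

$$
\mathrm E_f[S_\Phi(\cdot,g)]=-\tfrac12\mathrm E_f[\|v\|^2]<0=\mathrm E_f[S_\Phi(\cdot,f)].
$$

Thus $S_\Phi$ is improper for every $p\ge1$.

For smooth generators, condition (4) describes exactly when the printed theorem is valid.

**Proposition 1.** *Let $\Phi$ be infinitely differentiable and satisfy Assumption 2. Then $S_\Phi$ is proper on every model satisfying Assumption 1 if and only if (4) holds.*

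**Proof.** Sufficiency is part of Theorem 1. For necessity, put $q(z,w)=z^\top\nabla_2^2\Phi(z,w)w$ and $P=I-zz^\top$. Take a smooth positive density $f$, a smooth function $\varphi$, and the model $g_t\propto fe^{t\varphi}$. Under $f$, both expected scores are minimized at $t=0$, so their difference has zero derivative there:

$$
\mathrm E_f[b^\top\nabla\widetilde\varphi]=0,\qquad\text{where } b(z)=P\,\nabla_2q(z,u(z)).
$$

Since $\varphi$ is arbitrary, integration by parts gives $\operatorname{div}b+u^\top b=0$ everywhere, where $\operatorname{div}$ is the divergence on the sphere. By the chain rule and (3), the left side equals $\operatorname{tr}\{\nabla_2^2q(z,u)N\}$ plus a function of $(z,u)$, where $N=P(\nabla^2\log\widetilde f)P$.

At a given $z$, the vector $u\in z^\perp$ and the symmetric form $N$ on $z^\perp$ can be prescribed freely by the choice of $f$. Varying $N$ shows that $q(z,\cdot)$ is affine on $z^\perp$, so the field $b$ does not depend on $f$. Varying $u$ then gives $b=0$. Since $q(z,0)=0$, condition (4) follows. ∎
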